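# Sharp coherence conditions for preconditioned generalized orthogonal matching pursuit

Claude

*Autonomous unpublished manuscript*

## Abstract

Preconditioned generalized orthogonal matching pursuit (Pre-gOMP) reconstructs a $K$-sparse signal by selecting $S$ indices per iteration. Its known guarantee in terms of the mutual coherence is $\mu<1/(SK-S+1)$. We improve this guarantee for all $S\ge3$ and $K\ge2$. We assume noiseless samples and normalized columns, and we resolve singular least squares problems by greedy pivoting. First, we show that every $K$-sparse signal is recovered if

$$S(K-1)\mu+K\mu^2<1,$$

and that this threshold is exact. Second, we show that the product $SK$ is needed only for signals of very large dynamic range. Fix $S$ and a non-integer $\alpha>0$, and consider signals of dynamic range at most $K^\alpha$. As $K\to\infty$, the threshold for recovering all of them, under arbitrary tie-breaking, is

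$$1/\mu=2K-1+(S-2)\lceil\alpha\rceil+o(1).$$

This follows from explicit bounds for finite $K$. The matching counterexamples are realized by preconditioned sampling matrices.

**Keywords:** Compressed sensing, Preconditioning, Generalized orthogonal matching pursuit, Mutual coherence, Dynamic range

## 1 Introduction

Compressed sensing seeks a vector $\mathbf x\in\mathbb R^n$ with at most $K$ nonzero entries from samples $\mathbf y_0=\Psi\mathbf x$, where $\Psi\in\mathbb R^{m\times n}$ and $m<n$. Greedy methods build the support of $\mathbf x$ step by step. Orthogonal matching pursuit (OMP) adds one index at a time, and generalized OMP (gOMP) [1] adds $S$. Their guarantees are often stated through the mutual coherence

$$\mu(\Psi)=\max_{i\ne j}\frac{|\langle\psi_i,\psi_j\rangle|}{\|\psi_i\|_2\|\psi_j\|_2}.$$

OMP succeeds when $\mu<1/(2K-1)$ [2]. At $\mu=1/(2K-1)$, two $K$-sparse signals can have the same samples [3].

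With the aim of lowering the coherence, Tong, Wang, Hu, Wang and Han [4] multiply the system by $\mathbf P=\Psi^T(\Psi\Psi^T)^{-1}$ before running gOMP. For $S\ge2$, their recovery condition on the preconditioned matrix $\Phi$ is

$$\mu(\Phi)<\frac1{SK-S+1}.\tag{1}$$

Zhao et al. [5] obtained the same bound for gOMP, and we know of no better one. It is closely related to the condition of Herzet et al. [6] for OMP started from a partly incorrect support.

Other guarantees use the restricted isometry constants. Examples are $\delta_{SK+1}<1/\sqrt{K/S+1}$ [7, 8] and $\delta_{\max\{9,S+1\}K}\le1/8$ [9]. When converted through $\delta_s\le(s-1)\mu$, both are more restrictive than (1). Xu [10] bounds the number of iterations in terms of the dynamic range of the signal. His hypotheses include $\delta_{9K}\le1/10$, which converts to $\mu\le1/(90K-10)$. For OMP, coherence conditions that use the decay of the coefficients appear in [11].

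This paper makes two contributions, for $S\ge3$, $K\ge2$ and under the conventions of Section 2.2.

1. We replace (1) by the exact condition $S(K-1)\mu+K\mu^2<1$.
2. We prove a condition that depends on the dynamic range $R$ of the signal. The denominator in (1) equals $2K-1+(S-2)(K-1)$. For fixed $S$, large $K$ and $R$ polynomial in $K$, we replace the last factor $K-1$ by essentially $\lceil\log_KR\rceil$, and show that this is optimal. Whenever $S(1+\log R)=o(K)$, the threshold is asymptotic to $1/(2K)$, which is about $S/2$ times the bound (1).

Section 2 states the results and proves the sufficient conditions. Section 3 constructs the matching examples. Section 4 compares the bounds, and Section 5 concludes.

---

**Algorithm 1** Pre-gOMP [4], with zero residual tolerance

**Input:** $\Psi$ of full row rank, $\mathbf y_0$, and $K,S$ with $SK\le m$.

1. Set $\mathbf y=\mathbf P\mathbf y_0$. Let $\Phi$ be $\mathbf P\Psi$ with its columns scaled to unit norm.
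2. Set $k=0$, $\Lambda_0=\emptyset$ and $\mathbf r_0=\mathbf y$.
3. While $\mathbf r_k\ne\mathbf 0$ and $k<K$:
   - form $\Lambda_{k+1}$ by adding to $\Lambda_k$ the $S$ unselected indices $j$ with the largest $|\langle\phi_j,\mathbf r_k\rangle|$;
   - let $\mathbf x^{k+1}$ minimize $\|\mathbf y-\Phi\mathbf u\|_2$ over vectors $\mathbf u$ supported in $\Lambda_{k+1}$;
   - set $\mathbf r_{k+1}=\mathbf y-\Phi\mathbf x^{k+1}$ and increase $k$ by one.

**Output:** the least squares fit on the indices of the (at most) $K$ nonzero entries of $\mathbf x^k$ that are largest in magnitude.

---

## 2 Method

### 2.1 Notations

Let $T=\operatorname{supp}(\mathbf x)$, with $1\le|T|\le K$. Indices in $T$ are called *correct*, and the others *incorrect*. The dynamic range of $\mathbf x$ is

$$R(\mathbf x)=\frac{\max_{i\in T}|x_i|}{\min_{i\in T}|x_i|}.$$

The orthogonal projection onto the span of the columns $\phi_j$, $j\in\Lambda$, is $\mathcal P_\Lambda$, and $\mathcal P_\Lambda^\perp=\mathbf I-\mathcal P_\Lambda$. Thus $\mathbf r_k=\mathcal P^\perp_{\Lambda_k}\mathbf y$.

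In the proofs, $\mu>0$ is an upper bound on $\mu(\Phi)$, and

$$N=1+1/\mu,\qquad L=S(K-1).$$

*Step $k$* is the passage from $\Lambda_k$ to $\Lambda_{k+1}$. We describe the state before it by

$$T_k=T\setminus\Lambda_k,\qquad t_k=|T_k|,\qquad M_k=\|\mathbf x_{T_k}\|_\infty,\qquad W_k=\|\mathbf x_{T_k}\|_1,$$

$$D_k=N-Sk,\qquad \sigma_k=D_k-2t_k.$$

Step $k$ selects $g_k=t_k-t_{k+1}$ correct indices, so

$$\sigma_{k+1}=\sigma_k+2g_k-S.\tag{2}$$

We call step $k$ *mixed* if $g_k<S$ and $t_{k+1}\ge1$. In other words, it selects an incorrect index and leaves a correct one unselected.

### 2.2 The Pre-gOMP algorithm

We use three conventions.

*Normalization.* The columns of $\Phi$ have unit norm, as the proof in [4] also requires. The scaling changes neither the coherence nor the support. From now on $\mathbf x$ denotes the correspondingly rescaled signal, so that $\mathbf y=\Phi\mathbf x$, and the dynamic range refers to this vector. Our sufficient conditions hold for every matrix with unit columns, so they also apply to gOMP without preconditioning.

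*Ties.* As in [6], a recovery guarantee must hold however ties are broken.

*Singular least squares problems.* If the selected columns are dependent, we choose the minimizer by greedy pivoting. That is, we run ordinary OMP on the selected columns until the residual is orthogonal to all of them. This choice affects no residual and no selection, so it is needed at most once, at the end. It changes nothing if every $SK$ columns are independent. Section 4 shows that such a convention is needed even under (1).

**Lemma 1** *Suppose that $\mu(\Phi)<1/(2K-1)$ and $T\subseteq\Lambda_k$. Then Algorithm 1 stops and returns $\mathbf x$.*

*Proof.* The residual is zero. On a matrix with unit columns and coherence below $1/(2K-1)$, OMP recovers every $K$-sparse vector [2, Corollary 3.6]. Applying this to $\Phi_{\Lambda_k}$ gives $\mathbf x^k=\mathbf x$. The columns of $\Phi_T$ are independent by Gershgorin's theorem, so the final fit is also $\mathbf x$. ∎

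### 2.3 Realizing examples after preconditioning

The matrix $\mathbf P\Psi$ is an orthogonal projection. The next lemma shows that this structure does not exclude our counterexamples.

**Lemma 2** *Let $\mathbf A\in\mathbb R^{d\times l}$ have unit columns, and let $\varepsilon>0$. There is a sampling matrix $\Psi$, with $m<n$ and $m$ as large as desired, for which:*

- *the first $l$ columns of $\Phi$ have Gram matrix $\mathbf A^T\mathbf A$;*
- *$|\langle\phi_i,\phi_j\rangle|\le\varepsilon$ whenever $j>l$ and $i\ne j$.*

*Proof.* Choose $\beta>\|\mathbf A\|_2^2$ and write $\mathbf I-\mathbf A\mathbf A^T/\beta=\sum_{i=1}^d\mathbf v_i\mathbf v_i^T$. For a large integer $h$, let $H_1,\dots,H_d$ be copies of the zero-sum hyperplane of $\mathbb R^h$. Let $\mathbf w_{i1},\dots,\mathbf w_{ih}\in H_i$ be the projections of the standard basis vectors. They satisfy $\sum_j\mathbf w_{ij}=\mathbf 0$ and $\sum_j\mathbf w_{ij}\mathbf w_{ij}^T=\mathbf I_{H_i}$.

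In the orthogonal sum $\mathbb R^d\oplus H_1\oplus\dots\oplus H_d$, let $\Psi$ consist of the columns of $\mathbf A/\sqrt\beta$, followed by all the vectors $\mathbf v_i/\sqrt h+\mathbf w_{ij}$. Then $m=dh$, $n=l+dh$ and $\Psi\Psi^T=\mathbf I$. Hence $\mathbf P\Psi=\Psi^T\Psi$ has the same Gram matrix as $\Psi$. As $h\to\infty$, each added column has norm tending to one and inner product $O(h^{-1/2})$ with every other column. ∎

Consider a run of gOMP on a matrix $\mathbf A$ with $\mu(\mathbf A)>0$, in which every selected column has nonzero correlation with the current residual. Its residuals are finitely many fixed combinations of the columns of $\mathbf A$. For small $\varepsilon$, the added columns therefore rank strictly below every selected column, and $\mu(\Phi)=\mu(\mathbf A)$. The run is then also a run of Pre-gOMP, with $\mathbf x$ padded by zeros. All runs constructed below have this property, so it will suffice to describe $\mathbf A$.

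### 2.4 Sharp conditions for Pre-gOMP based on $\mu$

**Theorem 1** *Let $S\ge3$ and $K\ge2$, and let*

$$\mu_{K,S}=\frac{2}{S(K-1)+\sqrt{S^2(K-1)^2+4K}}$$

*be the positive root of $S(K-1)\mu+K\mu^2=1$.*

*(i) If $\mu(\Phi)<\mu_{K,S}$, then Pre-gOMP recovers every $K$-sparse signal within $K$ iterations.*

*(ii) There are a sampling matrix with $\mu(\Phi)=\mu_{K,S}$ and a $K$-sparse signal for which Pre-gOMP, with suitable tie-breaking, reaches zero residual without selecting all of $T$. For every $\mu>\mu_{K,S}$ sufficiently close to $\mu_{K,S}$, there is such an example with $\mu(\Phi)=\mu$ that fails however ties are broken.*

**Remark 1** We have $1/\mu_{K,S}=L+K\mu_{K,S}$ and $K\mu_{K,S}<K/L\le2/S<1$. Thus Theorem 1 strictly improves (1), whose denominator is $L+1$. Since the examples end with zero residual, allowing more iterations would not help. For $S=1,2$, the bound $1/(2K-1)$ in [4] is already optimal by [3].

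By Theorem 1, no condition valid for all $K$-sparse signals can avoid the product $SK$. The next theorem shows that only very small coefficients are responsible.

**Theorem 2** *Let $S\ge3$ and $K\ge2$, and let $q$ be an integer.*

*(i) Let $0\le q\le K-1$ and $\tau>0$, and put*

$$B=1+\frac{\tau}{2S-2}\prod_{j=0}^{q-1}\frac{K-q+Sj}{2S-2}.$$

*Suppose that*

$$\mu(\Phi)\le\frac1{2K-1+(S-2)q+\tau}.\tag{3}$$

*Then, for every $K$-sparse $\mathbf x$, Pre-gOMP selects all indices with $|x_i|>\|\mathbf x\|_\infty/B$ within $q+\lceil(K-q)/S\rceil$ iterations. If $R(\mathbf x)<B$, it recovers $\mathbf x$ exactly within this number of iterations.*

*(ii) Let $1\le q\le K-S$. There are a sampling matrix and a $K$-sparse signal with*

$$\mu(\Phi)=\frac1{2K-1+(S-2)q},\qquad R(\mathbf x)=S\Big(K+\frac{(S-2)q}2\Big)^{q-1},$$

*for which Pre-gOMP, with suitable tie-breaking, reaches zero residual without selecting all of $T$.*

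Let $\nu(K,S,R)$ be the infimum of all $\nu>0$ such that $\mu(\Phi)\le1/\nu$ guarantees recovery of every $K$-sparse signal of dynamic range at most $R$.

**Corollary 1** *Let $K\to\infty$, and let $R\ge1$ depend on $K$.*

*(i) Fix integers $S\ge3$ and $q\ge1$. If $R/K^{q-1}\to\infty$ and $R/K^q\to0$, then*

$$\nu(K,S,R)=2K-1+(S-2)q+O(R/K^q).$$

*(ii) Let $S\ge3$ also depend on $K$. If $S(1+\log R)=o(K)$, then $\nu(K,S,R)=(2+o(1))K$.*

**Remark 2** Part (i) applies to $R=K^\alpha$, for non-integer $\alpha>0$, with $q=\lceil\alpha\rceil$. Each further factor of $K$ in the dynamic range therefore costs $S-2$ in the reciprocal coherence. This contrasts with OMP, where fast decay of the coefficients relaxes the coherence condition [11].

### 2.5 Proof of Theorem 1(i)

We begin with three lemmas. The first is a form of the bounds for projected dictionaries due to Herzet et al. [6, 12].

**Lemma 3** *Suppose that $D=N-|\Lambda|>0$. Put $\mathbf r=\mathcal P^\perp_\Lambda\Phi\mathbf x$ and $W=\|\mathbf x_{T\setminus\Lambda}\|_1$. For every $j\notin\Lambda$,*

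$$\|\mathcal P_\Lambda\phi_j\|_2^2\le\frac{\mu|\Lambda|}{D},\tag{4}$$

$$\left|\frac{\langle\phi_j,\mathbf r\rangle}{1+\mu}-x_j\right|\le\frac WD.\tag{5}$$

*Proof.* By Gershgorin's theorem, the eigenvalues of $\Phi_\Lambda^T\Phi_\Lambda$ are at least $1-(|\Lambda|-1)\mu=\mu D$. Also, $\|\Phi_\Lambda^T\phi_j\|_2^2\le|\Lambda|\mu^2$. These two facts give (4). For $i,j\notin\Lambda$, the Cauchy–Schwarz inequality then gives

$$\big|\langle\phi_j,\mathcal P^\perp_\Lambda\phi_i\rangle-(1+\mu)\mathbf 1_{\{i=j\}}\big|\le\mu+\frac{\mu|\Lambda|}D=\frac{1+\mu}D.$$

Since $\mathbf r=\sum_{i\in T\setminus\Lambda}x_i\mathcal P_\Lambda^\perp\phi_i$, inequality (5) follows. ∎

**Lemma 4** *If $t_k\ge1$ and $\sigma_k>0$, then $\mathbf r_k\ne\mathbf 0$ and $g_k\ge1$. If step $k$ is also mixed, then*

$$D_kM_{k+1}\le2W_k.\tag{6}$$

*Proof.* Divide all absolute correlations by $1+\mu$. By (5), an unselected incorrect index has value at most $W_k/D_k$, and an index $i\in T_k$ has value at least $|x_i|-W_k/D_k$.

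We have $2W_k\le2t_kM_k<D_kM_k$. Hence an index attaining $M_k$ has positive value and ranks strictly above every incorrect index. This proves the first claim.

In a mixed step, an incorrect index is selected while an index of $T_{k+1}$ attaining $M_{k+1}$ is not. Therefore $M_{k+1}-W_k/D_k\le W_k/D_k$. ∎

The next lemma uses the fact that a correct column is missed only if $S$ other columns match or exceed its correlation. Averaging over these competitors is customary in the analysis of gOMP [1, 7, 8]. Here we combine the small norm of their average with its small correlation with the correct column.

**Lemma 5** *Let $\mu<1$ and $a\notin\Lambda$. Suppose that $S$ distinct indices $j\ne a$ satisfy $|\langle\phi_j,\mathcal P_\Lambda^\perp\phi_a\rangle|\ge\|\mathcal P_\Lambda^\perp\phi_a\|_2^2$. Then*

$$\|\mathcal P_\Lambda\phi_a\|_2^2\ge\frac{S(1-\mu)}{S+1}.$$

*Proof.* Change the signs of these $S$ columns so that their inner products with $\mathcal P^\perp_\Lambda\phi_a$ are nonnegative, and let $\mathbf b$ be their average. Then $\|\mathbf b\|_2^2\le(1+(S-1)\mu)/S$.

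Put $\mathbf v=\phi_a-\mathbf b$ and $u=\langle\mathbf v,\phi_a\rangle\ge1-\mu$. The hypothesis gives $\langle\mathbf v,\mathcal P^\perp_\Lambda\phi_a\rangle\le0$, so

$$u\le\langle\mathbf v,\mathcal P_\Lambda\phi_a\rangle\le\|\mathbf v\|_2\|\mathcal P_\Lambda\phi_a\|_2.\tag{7}$$

Moreover,

$$\|\mathbf v\|_2^2=2u-1+\|\mathbf b\|_2^2\le2u-\frac{S-1}S(1-\mu).$$

With $z=(1-\mu)/u\in(0,1]$, this yields

$$\frac{(1-\mu)\|\mathbf v\|_2^2}{u^2}\le2z-\frac{S-1}Sz^2\le\frac{S+1}S,$$

because the quadratic is increasing on $[0,1]$. Combining this with (7) proves the lemma. ∎

We now prove Theorem 1(i). Choose $\mu>0$ with $\mu(\Phi)\le\mu<\mu_{K,S}$. Then $N>L+1$. If $0\le k\le K-2$ and $1\le t_k\le K-k$, we have

$$\sigma_k\ge N-2K-(S-2)k\ge N-S(K-2)-4>S-3\ge0.\tag{8}$$

By Lemma 4 and induction, either all of $T$ is selected within $K-1$ iterations, or $T_{K-1}=\{a\}$ for a single index $a$.

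In the second case, $|\Lambda_{K-1}|=L$ and $\mathbf r_{K-1}=x_a\mathcal P^\perp_{\Lambda_{K-1}}\phi_a$. Direct expansion gives the identity

$$\frac{S(1-\mu)}{S+1}-\frac{\mu L}{N-L}=\frac{S\,(1-L\mu-K\mu^2)}{(S+1)(1+\mu-L\mu)}.\tag{9}$$

Its right side is positive. Hence (4) yields

$$\|\mathcal P_{\Lambda_{K-1}}\phi_a\|_2^2<\frac{S(1-\mu)}{S+1}<1.$$

Thus $\mathbf r_{K-1}\ne\mathbf 0$. By Lemma 5, fewer than $S$ other columns have absolute correlation at least that of $\phi_a$. So $a$ is selected in the $K$th iteration.

Finally, $\mu<1/L\le1/(2K-1)$, and Lemma 1 completes the proof. ∎

### 2.6 Proof of Theorem 2(i)

Let $\mu$ be the right side of (3), so that $N=2K+(S-2)q+\tau$. Put

$$s_i=(S-2)(q-i)+\tau,\qquad0\le i\le q.$$

We will show that $q+1$ mixed steps force the largest unselected coefficient to fall by a factor of at least $B$.

*Counting the iterations.* Follow the run until either all of $T$ is selected or $q+1$ mixed steps are completed. Initially $\sigma_0\ge s_0$. By (2), a step with $g_k=S$ increases $\sigma_k$, and a step with $g_k\ge1$ decreases it by at most $S-2$. Lemma 4 and induction give the following: if $t_k\ge1$ and exactly $i\le q$ mixed steps precede step $k$, then

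$$\sigma_k\ge s_i>0,\qquad\mathbf r_k\ne\mathbf 0,\qquad g_k\ge1.\tag{10}$$

Before the last step of this part of the run, there are $e\le q$ mixed steps and, say, $f$ steps with $g_k=S$. A correct index remains after them, so $e+Sf\le K-1$. The total number of steps is therefore

$$e+f+1\le e+\Big\lceil\frac{K-e}S\Big\rceil\le q+\Big\lceil\frac{K-q}S\Big\rceil\le K.$$

If all of $T$ has been selected, Lemma 1 finishes the proof. Otherwise, let $k_0<\dots<k_q$ be the mixed steps. It remains to prove

$$\|\mathbf x\|_\infty\ge B\,M_{k_q+1}.\tag{11}$$

Indeed, (11) gives the claim about the selected indices. It also shows that this case cannot occur when $R(\mathbf x)<B$.

*A potential.* For $t_k\ge1$ and $s>0$, define

$$U_k=\sum_{i\in T_k}(M_k-|x_i|)=t_kM_k-W_k,\qquad F_k(s)=M_k+\frac{2U_k}s.$$

Since $F_k(s)$ is nonincreasing in $s$ and $sF_k(s)$ is nondecreasing,

$$F_k(s)\ge\min\{1,s'/s\}\,F_k(s')\qquad(s,s'>0).\tag{12}$$

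If $t_{k+1}\ge1$, put $\Delta_k=M_k-M_{k+1}\ge0$. Keeping only the terms of $U_k$ indexed by $T_{k+1}$ gives $U_k\ge U_{k+1}+t_{k+1}\Delta_k$. Hence

$$F_k(s)\ge F_{k+1}(s)+\Big(1+\frac{2t_{k+1}}s\Big)\Delta_k\ge F_{k+1}(s).\tag{13}$$

*One mixed step.* Let $k\in\{k_0,\dots,k_q\}$. By (6),

$$(\sigma_k+2t_k)M_{k+1}\le2W_k\le2g_kM_k+2t_{k+1}M_{k+1}-2U_{k+1}.$$

Using $t_k=t_{k+1}+g_k$, we rearrange this as

$$\Delta_k\ge\frac{\sigma_k}{2g_k}F_{k+1}(\sigma_k).\tag{14}$$

Substitute (14) into (13) with $s=\sigma_k$. Since $2g_k+\sigma_k+2t_{k+1}=D_k$ and $g_k\le S-1$, we obtain

$$F_k(\sigma_k)\ge\frac{D_k}{2g_k}F_{k+1}(\sigma_k)\ge\frac{D_k}{2S-2}F_{k+1}(\sigma_k).\tag{15}$$

*Successive mixed steps.* Put $a_i=F_{k_i+1}(\sigma_{k_i})$, and let $1\le i\le q$. By (2) and (10),

$$\frac{\sigma_{k_i}}{\sigma_{k_{i-1}}}\ge1-\frac{S-2}{s_{i-1}}=\frac{s_i}{s_{i-1}}.$$

Applying (13), (12) and (15), in that order, gives

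$$a_{i-1}\ge F_{k_i}(\sigma_{k_{i-1}})\ge\frac{s_i}{s_{i-1}}F_{k_i}(\sigma_{k_i})\ge\frac{s_i}{s_{i-1}}\cdot\frac{D_{k_i}}{2S-2}\,a_i.\tag{16}$$

The set $\Lambda_{k_i}$ contains at most $(S-1)i$ incorrect indices. It contains at most $K-(q-i)$ correct ones, because each later mixed step selects a new correct index. Therefore

$$D_{k_i}\ge N-K+(q-i)-(S-1)i\ge K-q+S(q-i).\tag{17}$$

Now use (14) at $k_0$, multiply the inequalities (16), and apply (17). Since $s_q=\tau$ and $a_q\ge M_{k_q+1}$,

$$\Delta_{k_0}\ge\frac{s_0a_0}{2S-2}\ge\frac{\tau\,M_{k_q+1}}{2S-2}\prod_{i=1}^q\frac{D_{k_i}}{2S-2}\ge(B-1)M_{k_q+1}.$$

Finally, $\|\mathbf x\|_\infty\ge M_{k_0}=M_{k_0+1}+\Delta_{k_0}\ge BM_{k_q+1}$, which is (11). ∎

## 3 Worst-case examples

Both examples use columns with pairwise inner product $-\mu$, as in [3, 6, 12]. The use of rapidly decaying coefficients to steer a greedy algorithm follows [12].

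**Lemma 6** *In Lemma 3, suppose also that $\mathbf x\ge\mathbf 0$ and $T\cup\Lambda\subseteq E$, where distinct columns indexed by $E$ have inner product $-\mu$. Then*

$$\mathbf r=\sum_{i\in T\setminus\Lambda}x_i\phi_i+\frac WD\sum_{i\in\Lambda}\phi_i.\tag{18}$$

*For $j\in E\setminus\Lambda$, equality holds in (4), and $\langle\phi_j,\mathbf r\rangle=(1+\mu)(x_j-W/D)$.*

*Proof.* The vector $\sum_{i\in\Lambda}\phi_i$ has inner product $\mu D$ with each column indexed by $\Lambda$. Hence $\mathcal P_\Lambda\phi_j=-D^{-1}\sum_{i\in\Lambda}\phi_i$ for $j\in E\setminus\Lambda$. All three claims follow by substitution, using $\mu(D+|\Lambda|)=1+\mu$. ∎

Consequently, an unselected correct index $j$ ranks strictly above the unselected incorrect indices of $E$ if $x_j>2W/D$. It ties with them if $x_j=2W/D$, and ranks strictly below them if $x_j<2W/D$.

### 3.1 Proof of Theorem 1(ii)

*The matrix.* Let $\mu\in[\mu_{K,S},1/L)$ be close to $\mu_{K,S}$, and let $E=\{1,\dots,L+1\}$. Choose unit vectors $\phi_i$, $i\in E$, with pairwise inner product $-\mu$. They exist and are independent, because their Gram matrix has smallest eigenvalue $1-L\mu>0$. Put

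$$\Gamma=E\setminus\{K\},\qquad p=\|\mathcal P_\Gamma\phi_K\|_2^2=\frac{\mu L}{N-L},\qquad c=1-\frac{S+1}Sp.$$

By (9), $c=\mu$ when $\mu=\mu_{K,S}$, and $0<c<\mu$ when $\mu$ is slightly larger.

For $\eta\ge1$ close to one, define

$$\mathbf b=\eta\Big(\mathcal P^\perp_\Gamma\phi_K-\frac1S\mathcal P_\Gamma\phi_K\Big).$$

Then $\|\mathbf b\|_2^2=\eta^2(1+(S-1)c)/S<1$. In a space orthogonal to all the $\phi_i$, let $\mathbf w_1,\dots,\mathbf w_S$ be the vertices of a regular simplex centered at zero, with $\|\mathbf w_j\|_2^2=1-\|\mathbf b\|_2^2$.

Append the $S$ unit columns $\mathbf b_j=\mathbf b+\mathbf w_j$. For $i\in\Gamma$ and $j\ne j'$,

$$\langle\mathbf b_j,\phi_i\rangle=\frac{\eta\mu}S,\qquad\langle\mathbf b_j,\phi_K\rangle=\eta c,\qquad\langle\mathbf b_j,\mathbf b_{j'}\rangle=\frac{\eta^2(1+(S-1)c)-1}{S-1}.$$

At $\eta=1$, these numbers are $\mu/S$, $c$ and $c$. If $\mu=\mu_{K,S}$, take $\eta=1$. Otherwise take $\eta>1$ so close to one that all three lie in $(0,\mu)$. In either case the matrix has coherence $\mu$.

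*The first $K-1$ iterations.* Let $T=\{1,\dots,K\}$ and $x_i=N^{K-i}$ for $i\in T$. The set $E$ contains exactly $(S-1)(K-1)$ incorrect indices. We claim that each step $k\le K-2$ selects the index $k+1$ and $S-1$ of these incorrect indices.

Assume the claim for the earlier steps. By (8), $\sigma_k>0$, so $x_{k+1}>2W_k/D_k$. Every other $i\in T_k$ satisfies $x_i\le x_{k+1}/N<2W_k/D_k$. Moreover, (18) gives

$$|\langle\mathbf b_j,\mathbf r_k\rangle|<\mu W_k\Big(1+\frac{Sk}{D_k}\Big)=(1+\mu)\frac{W_k}{D_k}.$$

This inequality is strict because $|\langle\mathbf b_j,\phi_{k+1}\rangle|<\mu$. By Lemma 6, the index $k+1$ ranks first, and the unselected incorrect indices of $E$ rank strictly above all remaining indices. This proves the claim. Hence $\Lambda_{K-1}=\Gamma$, however ties are broken.

*The last iteration.* Now $\mathbf r_{K-1}=\mathcal P^\perp_\Gamma\phi_K$, and

$$\langle\phi_K,\mathbf r_{K-1}\rangle=1-p>0,\qquad\langle\mathbf b_j,\mathbf r_{K-1}\rangle=\eta(1-p).$$

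The algorithm may select $\mathbf b_1,\dots,\mathbf b_S$ if $\eta=1$, and it must do so if $\eta>1$. Their average is $\mathbf b$, so the span of the selected columns contains $\phi_K$. Thus $\mathbf r_K=\mathbf 0$, although $K\notin\Lambda_K$. Section 2.3 transfers the example to Pre-gOMP. ∎

### 3.2 Proof of Theorem 2(ii)

Here $N=2K+(S-2)q$ is an integer. Take as columns the $N$ unit vertices of a regular simplex centered at zero. Their pairwise inner product is $-\mu=-1/(N-1)$, and their sum is zero. Put $t=K-q\ge S$ and

$$x_i=\begin{cases}S(N/2)^{q-i},&1\le i\le q,\\ 1,&q<i\le K,\\ 0,&i>K.\end{cases}$$

We claim that each step $k\le q-1$ selects the index $k+1$ and $S-1$ incorrect indices. Assume this for the earlier steps. Then $\sigma_k=(S-2)(q-k)>0$, so $x_{k+1}>2W_k/D_k$. We also have $x_{k+2}<2W_k/D_k$:

- for $k\le q-2$, because $2W_k>2x_{k+1}=Nx_{k+2}\ge D_kx_{k+2}$;
- for $k=q-1$, because $2W_k=2S+2t>S+2t=D_k$.

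Lemma 6 proves the claim.

After $q$ iterations, there remain $t$ incorrect indices and $t$ correct indices, the latter all with coefficient one. While these $t$ correct indices and $w\in\{1,\dots,t\}$ incorrect ones remain, we have $2W_k/D_k=2t/(t+w)\ge1$. All unselected columns then have nonzero correlation, and the incorrect indices may be selected first.

The iteration that selects the last incorrect index takes at most $S-1<t$ correct indices, so some correct index remains. Yet

$$\mathbf y=\sum_{i=1}^N(x_i-1)\phi_i$$

lies in the span of the selected columns, because every unselected index has $x_i=1$. The residual is therefore zero after $q+\lceil t/S\rceil\le K$ iterations. Section 2.3 again transfers the example to Pre-gOMP. ∎

### 3.3 Proof of Corollary 1

(i) In Theorem 2(i), take $\tau=R(2S-2)^{q+1}/(K-q)^q$. Then $B>R$ and $\tau=O(R/K^q)$, which gives the upper bound. For large $K$, the signal in Theorem 2(ii) has dynamic range at most $R$. Hence $\nu(K,S,R)\ge2K-1+(S-2)q$.

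(ii) Take $q=\lceil\log_2R\rceil$ and $\tau=2S-2$. For large $K$ we have $(K-q)/(2S-2)\ge2$, so $B\ge1+2^q>R$. The denominator in (3) is $2K+o(K)$.

Conversely, the $2K$ unit vertices of a centered regular simplex have coherence $1/(2K-1)$. The sum of any $K$ of them is minus the sum of the others. Thus two distinct $K$-sparse signals of dynamic range one have the same samples, as observed in [3]. Lemma 2 gives $\nu(K,S,R)\ge2K-1$. ∎

## 4 Results and discussion

Table 1 evaluates the bounds for $K=100$. The gain from Theorem 1 is small, but it is the largest possible for arbitrary signals. The gain from Theorem 2 is much larger. For example, with $S=10$ and dynamic range at most 255, it admits more than four times the coherence allowed by (1), and guarantees recovery in 14 iterations instead of 100.

**Table 1** Values of $1/\mu$ for $K=100$. The last four columns concern signals with $R(\mathbf x)\le255$.

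| $S$ | Sufficient by (1) | Sufficient by Theorem 1 | Sufficient by Theorem 2 | $(q,\tau)$ | Iteration bound | Failure possible at |
|---|---|---|---|---|---|---|
| 3 | $>298$ | $\ge297.34$ | $\ge203$ | $(2,2)$ | 35 | 200 |
| 5 | $>496$ | $\ge495.21$ | $\ge209$ | $(3,1)$ | 23 | 202 |
| 10 | $>991$ | $\ge990.11$ | $\ge235$ | $(4,4)$ | 14 | 207 |

*The least squares convention.* For $S\ge3$ and $K\ge2$, condition (1) does not ensure recovery if an arbitrary minimizer is used. Take the regular simplex with $N=SK$ vertices. Its coherence $1/(SK-1)$ satisfies (1). Let $x_i=N^{K-i}$ for $i\le K$, and $x_i=0$ otherwise.

As in Section 3.1, each of the first $K-1$ iterations selects one correct index. The last iteration takes all remaining vertices. The minimum-norm solution is then $\mathbf x-\bar x\mathbf 1$, where $\bar x=\|\mathbf x\|_1/N>1$. Its $K$th entry has magnitude $\bar x-1$, while its $N-K\ge K$ incorrect entries have magnitude $\bar x$. The output step therefore discards the correct index $K$. Greedy pivoting avoids this by Lemma 1.

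*Independent columns.* The failure in Theorem 1(ii) is not caused by linear dependence. In the example with $\eta>1$, replace the Gram matrix $\mathbf G$ by $(1-\varepsilon)\mathbf G+\varepsilon\mathbf I$. All columns become independent, and the coherence does not increase. For small $\varepsilon$, the strict rankings in Section 3.1 persist by continuity, so the first $K$ iterations of gOMP still miss the index $K$.

This matrix has $\delta_{9K}<9K/L\le18/S$. Hence $\delta_{9K}\le1/10$, even with a spark assumption, cannot guarantee recovery within $K$ iterations when $S\ge180$. In particular, Theorem 1 in the arXiv version of [10], which is stated without an upper limit on $S$, needs such a limit.

## 5 Conclusion

For $S\ge3$ and $K\ge2$, and under the conventions of Section 2.2, the exact coherence condition for Pre-gOMP to recover all $K$-sparse signals from noiseless samples is $S(K-1)\mu+K\mu^2<1$. For signals of dynamic range at most $R$, the threshold is asymptotic to $1/(2K)$ whenever $S(1+\log R)=o(K)$. For fixed $S$ and $R=K^\alpha$ with non-integer $\alpha>0$, its reciprocal is $2K-1+(S-2)\lceil\alpha\rceil+o(1)$. We have not determined the exact threshold for every finite triple $(K,S,R)$, and we have not treated noisy samples.
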